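# THE HALVING LAW OF LOCALIZED META-LEARNING: HOW FAR A POOLED PRIOR PREDICTOR CAN GO BEYOND THE GLOBAL PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized meta-learning replaces a global prior by one predicted from the task's own sample. The predictor usually embeds each example and pools the embeddings. We determine how much any predictor of this form can gain, with arbitrary embeddings, arbitrary finite-precision pooling and unlimited meta-training. For $d$-dimensional linear classification with Gaussian inputs and $m$ noisy labels, the best global prior has PAC-Bayes task complexity about $d\log(m/d)$. With $r$ rounds of pooling and $A$ anchor points, the optimum is $2^{-r}d\log(m/d)-(1-2^{-r})\log A$, up to $O(d\log\log m)$. Thus each round halves the complexity, while anchors help only logarithmically. We also classify all binary hypothesis classes. To reach error $\tilde O(1/m)$ with polylogarithmic pooling width, a finite class needs one round, an infinite class of finite star number needs $(1+o(1))\log_2\log m$ rounds, and every other class needs $\tilde\Omega(m)$ rounds.

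## 1 INTRODUCTION

A meta learner uses earlier tasks to prepare for a new one. In the PAC-Bayes formulation (Pentina & Lampert, 2014; Amit & Meir, 2018), this preparation is a prior over classifiers. Each new task then pays a *task-complexity* term, the divergence from that prior to a posterior that solves the task. The term is large when tasks are diverse. The localized meta-learning (LML) framework (Anonymous, n.d.) therefore predicts a prior for each task. Its predictor codes every example by anchor points and averages the codes within each class.

The LML analysis shows that a good predictor would tighten the bound. It leaves open how good a predictor can be. How much of the task complexity can averaging remove? Can a better embedding, or more anchors, remove the rest? These questions also concern prototypical networks (Snell et al., 2017), Deep Sets (Zaheer et al., 2017) and the full-batch inner steps of MAML (Finn et al., 2017), all of which read a task through sums over its examples.

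Existing lower bounds do not answer them. Approximation bounds for pooling concern specially chosen set functions (Wagstaff et al., 2022; Zweig & Bruna, 2022), which a learner need not compute. Statistical-query bounds do not transfer, because sums with logarithmically many bits of precision can reveal individual examples (Abbe et al., 2021). Counting output bits also fails, since a nearly optimal classifier has a short description.

We answer the questions with a lower bound in which label noise masks the pooled values. The contributions are: (1) a lower-bound method for adaptive rounds of any commutative pooling operation on a reused sample; (2) the optimal task complexity and error for noisy linear classification, including their dependence on dimension, rounds and anchors; (3) a trichotomy covering every binary hypothesis class. Appendix A discusses earlier work and the ideas borrowed from it.

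## 2 Preliminaries

### 2.1 Pooled Prior Predictors

Let $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, be the sample of a task.

**Definition 1. (Pooled statistic.)** *Let $\oplus$ be an associative, commutative operation with an identity, on a set of at most $2^B$ elements. An $(r,B)$-pooled statistic is $T=(t_1,\dots,t_r)$, where*
$$t_j=\bigoplus_{i=1}^m\phi_{j,i}(z_i;\,t_1,\dots,t_{j-1})$$
*for arbitrary measurable embeddings $\phi_{j,i}$. A pooled prior predictor maps $T$ to a prior $P_T$. A pooled learner maps $T$ to a classifier.*

The embeddings and the output map may depend on the environment, so lower bounds hold after any amount of meta-training. They also hold for randomized predictors, by fixing the randomness. Our constructions use embeddings that do not depend on $i$, and are therefore permutation invariant.

Sum, mean or max pooling of $p$ fixed-point numbers with $O(\log m)$ bits each is one round with $B=O(p\log m)$. At this precision the definition covers the LML predictor, $r$ full-batch gradient steps and $r$ layers of non-causal linear attention. Some limit on precision is necessary, since one real number can store a whole sample.

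### 2.2 Task Environments

Fix $\gamma\in(0,1)$. A task consists of an input distribution $\mu$ and a target $h:\mathcal X\to\{\pm1\}$. Examples are i.i.d., with $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\gamma h(x)$. Equivalently, labels are flipped with probability $(1-\gamma)/2$. A classifier $g$ has excess error $\gamma\,\mu(g\ne h)$.

**Definition 2. (Linear environment.)** *Inputs are $x=(x_0,\bar x)\sim\mathcal N(0,I_{d+1})$. Classifiers are $h_w(x)=\operatorname{sign}(x_0+w\cdot\bar x)$ for $w\in\mathbb R^d$. The target is $h_\theta$, where $\theta$ is drawn from the uniform density $\tau$ on the unit ball $\mathbb B\subset\mathbb R^d$.*

Write $\mathrm{ex}_\theta(w)$ for the excess error of $h_w$ on task $\theta$.

**Definition 3. (Star number, Hanneke & Yang (2015).)** *The star number of a class $\mathcal H$ is the supremum of those $s$ for which there are points $\xi_1,\dots,\xi_s$ and classifiers $h_0,\dots,h_s\in\mathcal H$ such that, on these points, $h_j$ differs from $h_0$ exactly at $\xi_j$, for each $j\ge1$.*

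### 2.3 PAC-Bayes Task Complexity

A bound of Catoni's type (Catoni, 2007) charges a posterior $Q$ for its error plus $KL(Q\|P)/m$. We measure a prior by the population version of this charge:
$$\Gamma(P,\theta)=\inf_Q\Big\{m\,\mathbb E_{w\sim Q}\,\mathrm{ex}_\theta(w)+KL(Q\|P)\Big\}=-\log\mathbb E_{w\sim P}\,e^{-m\,\mathrm{ex}_\theta(w)}.\tag{1}$$
The following standard estimate is our baseline.

**Proposition 1.** *For $m\ge d$, the best global prior in the linear environment has $\mathbb E\,\Gamma(P,\theta)=d\log(m/d)\pm O(d)$.*

Appendix C.3 contains the proof.

## 3 PAC-Bayes Limits of Localization

### 3.1 Motivation and Overall Argument

Suppose that $\theta$ is known to within $\varepsilon$. About $m\varepsilon$ examples lie near the decision boundary, and their class means locate $\theta$ to within $\varepsilon\sqrt{d/(m\varepsilon)}$. This is the geometric mean of $\varepsilon$ and the optimal accuracy $d/m$. One round therefore halves $\log(m\varepsilon/d)$.

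The difficulty is to prove that no embedding does better. A noisy sample can be generated so that a random subset of its labels are independent coin flips. The final pooled value can respond to a change in $\theta$ only as strongly as it responds to these coin flips. Their contribution is a short message, computed with only the earlier rounds' knowledge of $\theta$. We show that such a message is nearly useless at scales finer than the current uncertainty. This gives the same geometric-mean recursion as a lower bound.

Write $\Lambda=\log m$ and $M=m/d$. In Sections 3.2 and 3.3, $m$ exceeds a constant depending only on $\gamma$, and the integers $r,A\ge1$ satisfy
$$M^{2^{-r}}\ge\max\{A,\Lambda^6\}.\tag{2}$$
For $A=1$, this permits enough rounds to reach error $\tilde O(d/m)$. With $C_0$ a sufficiently large constant, set
$$B=C_0Ad\Lambda,\qquad N=MA^{1/d},\qquad \varepsilon_j=N^{-(1-2^{-j})}.\tag{3}$$
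The budget $B$ suffices to pool one $(d+1)$-dimensional vector at each of $A$ anchors.

### 3.2 Anchor-Based Prior Predictor

Let $u(w)=(1,w)/\|(1,w)\|$. For an anchor $a\in\mathbb B$ and a bandwidth $\sigma\in(0,1]$, put $u=u(a)$ and define
$$\Psi_{a,\sigma}=I+(\sigma^{-1}-1)uu^\top,\qquad \varphi_{a,\sigma}(x)=e^{-(\sigma^{-2}-1)(u\cdot x)^2/2}\,\Psi_{a,\sigma}x.\tag{4}$$
Each round places $A$ anchors around the current estimate and pools $y\,h_a(x)$ and $y\,\varphi_{a,\sigma}(x)$ at each. The first statistic selects an anchor, and the second refines it. Appendix D gives the procedure.

**Lemma 1.** *Algorithm 1 is $(r,B)$-pooled. For every $\theta\in\mathbb B$, its estimate satisfies $\mathbb E\|\hat\theta_r-\theta\|^2\le(C\Lambda\varepsilon_r)^2$.*

This is proved in Appendix C.1.

### 3.3 The Halving Law

The main step is that no pooled predictor can concentrate much more prior mass near the target. Let $\mathbb B(\theta,\rho)$ be the closed ball with center $\theta$ and radius $\rho$.

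**Lemma 2.** *For every $(r,B)$-pooled prior predictor and every $\rho>0$,*
$$\mathbb E\big[P_T(\mathbb B(\theta,\rho))^{1/d}\big]\le\frac{\Lambda^{18}\rho}{\varepsilon_r}+\frac1m .$$

The proof is in Appendix C.2. Together, the two lemmas determine the optimum.

**Theorem 1. (Halving law.)** *In the linear environment, under (2) and (3), the infimum over all $(r,B)$-pooled prior predictors is*
$$\inf\ \mathbb E\,\Gamma(P_T,\theta)=\underbrace{2^{-r}\,d\log\frac md}_{\text{rounds}}-\underbrace{(1-2^{-r})\log A}_{\text{anchors}}\ \pm\ O(d\log\log m).\tag{5}$$
*A spherical Gaussian with predicted mean attains (5). The least expected excess error of an $(r,B)$-pooled learner, proper or not, lies between $c\,\varepsilon_r/\Lambda^{18}$ and $C\Lambda\varepsilon_r$. All constants depend only on $\gamma$.*

Appendix C.3 gives the proof. When $m\ge d^{1+\Omega(1)}$ and $A=m^{o(1)}$, one round removes half of the global prior's complexity, up to lower-order terms, and no more. The plain class mean already achieves this. In terms of error, $r$ rounds give the rate $(d/m)^{1-2^{-r}}$, and $A$ anchors improve it by at most $A^{1/d}$, up to logarithms.

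The lower bound charges nothing for using the sample to choose the prior, so a better treatment of data-dependent priors cannot avoid it. For the upper bound, one may predict the prior from half of the sample and apply an ordinary PAC-Bayes bound to the other half. This changes (5) by $O(d)$.

### 3.4 Arbitrary Hypothesis Classes

For a class $\mathcal H$ of measurable binary classifiers, define
$$\mathrm{err}(m,r,B)=\sup_\mu\ \inf_{\hat h}\ \sup_{h\in\mathcal H}\ \mathbb E\,\mu(\hat h\ne h).$$
The infimum is over $(r,B)$-pooled learners, which may depend on $\mu$.

**Theorem 2. (Trichotomy.)** *Fix $b\ge4$ and let $B=\log^bm$. For all large $m$, with constants depending only on $\gamma$, $\mathcal H$ and $b$:*

*(i) If $\mathcal H$ is finite, then $\mathrm{err}(m,1,B)\le C/m$.*

*(ii) If $\mathcal H$ is infinite with finite star number, then for every $r\ge1$,*
$$\Lambda^{-C}\,m^{-(1-2^{-r})}\le\mathrm{err}(m,r,B)\le C\Lambda^3\,m^{-(1-2^{-r})}.$$

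*(iii) If $\mathcal H$ has infinite star number, then for every $r\ge1$,*
$$\mathrm{err}(m,r,B)\ge\frac{c}{\sqrt{mrB}+rB\Lambda}.$$

The proof is in Appendix C.4. Reaching error $\tilde O(1/m)$ thus takes one round in case (i), $(1+o(1))\log_2\log m$ rounds in case (ii), and $\tilde\Omega(m)$ rounds in case (iii). Unrestricted learners reach this error on every VC class (Massart & Nédélec, 2006). A bounded number of pooling rounds of polylogarithmic width reaches it, for all $\mu$, only on finite classes.

## 4 Conclusion

For noisy linear classification, each round of pooling halves the task complexity, and better embeddings cannot replace further rounds. The same error exponents govern every infinite class of finite star number. The lower bounds rely on a constant noise rate, and the upper bounds assume a known input distribution. We have not optimized logarithmic factors. Recurrent encoders and full softmax self-attention fall outside Definition 1, and their limits remain to be studied.

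## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Anonymous. Localized meta-learning: A PAC-Bayes analysis for meta-learning beyond global prior. Manuscript, n.d.

A. Atminas. Classes of graphs without star forests and related graphs. *Discrete Mathematics*, 2022. arXiv:1711.01483.

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. *COLT*, 2007.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

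M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

A. Chakrabarti, T. S. Jayram, and M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. *SODA*, 2008.

X. Chen, W. Jing, W. Liu, and Y. Zhang. Distributed estimation and inference for semi-parametric binary response models. arXiv:2210.08393, 2022.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine tuning. *NeurIPS*, 2020.

I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

H. Federer and W. Fleming. Normal and integral currents. *Annals of Mathematics*, 1960.

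C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

A. Gilbert, Y. Kotidis, S. Muthukrishnan, and M. Strauss. How to summarize the universe: Dynamic maintenance of quantiles. *VLDB*, 2002.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.

A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

R. Raj and G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.

R. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. *COLT*, 1999.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

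J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.

A. Wehenkel, M. Kagan, L. Heinrich, and C. Pollard. It just takes two: Scaling amortized inference to large sets. arXiv:2605.07972, 2026.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

# Supplementary Materials

Appendix A reviews earlier work, Appendix B collects notation and standard facts, Appendix C contains the proofs, and Appendix D states the algorithm.

## A Related Work

**Meta-Learning and Pooling.** Anonymous (n.d.) and Denevi et al. (2020) give guarantees for task-conditioned priors and biases. Wagstaff et al. (2022) and Zweig & Bruna (2022) prove width lower bounds for approximating set functions. Wehenkel et al. (2026) relate exact sufficiency of mean pooling to exponential families, and arXiv:2612.21119 studies its Fisher efficiency in smooth models. Raj & Reddy (2026) interpret layers of pooling as adaptive inference, in a model close to Definition 1. To our knowledge, matching bounds for every number of rounds in noisy classification, and the trichotomy, are new.

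**Learning under Information Constraints.** Dagan & Feldman (2020) prove the need for interaction when few bits per example are revealed. Chakrabarti et al. (2008) obtain a $\log\log m$ pass lower bound for selection in random-order streams. Our separation of a pure-noise subsample follows the privacy blanket of Balle et al. (2019). Bounding conditional scores by message length follows Barnes et al. (2020). The new steps are the induction on the variation of the posterior and the estimate in Lemma 4. Part (iii) of Theorem 2 adapts the direct-sum arguments of Shamir (2014) and Braverman et al. (2016).

**Localization Algorithms.** Our upper bounds combine known ideas: class means (Servedio, 1999), shrinking bands (Balcan et al., 2007), Gaussian reweighting (Diakonikolas et al., 2018) and dyadic sketches (Gilbert et al., 2002). Chen et al. (2022) use shrinking bandwidths to solve a related distributed problem in $O(\log\log m)$ rounds. The link between the star number and disagreement regions is due to Hanneke & Yang (2015).

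## B Notations

Constants $c,C>0$ may change between occurrences. They depend only on $\gamma$, and in Appendix C.4 also on $\mathcal H$ and $b$. Condition (2) implies $r\le\Lambda$, $Ad\le m$, and $\varepsilon_j\ge1/M$ for $j\le r$.

**Angles.** The quantity $\mathrm{ex}_\theta(w)$ is $\gamma/\pi$ times the angle between $(1,w)$ and $(1,\theta)$. This angle is at most $\|w-\theta\|$, and its sine is at least $\|w-\theta\|/(\|(1,w)\|\,\|(1,\theta)\|)$. Hence, for $\theta\in\mathbb B$,
$$c\min\{1,\|w-\theta\|\}\le\mathrm{ex}_\theta(w)\le\|w-\theta\|.\tag{6}$$
The map $u(\cdot)$ is 1-Lipschitz, and its restriction to $\mathbb B$ has a $C$-Lipschitz inverse. Any classifier $g$ yields a point $\hat\theta\in\mathbb B$ with $\|\hat\theta-\theta\|\le C\mu(g\ne h_\theta)$, by minimizing $\mu(g\neq h_w)$ over $w\in\mathbb B$.

**Bernstein's inequality.** If $\mathbb E|X|^p\le v\,p!\,C^p$ for all integers $p\ge2$, then the mean of $m$ independent copies is within $C(\sqrt{vt/m}+t/m)$ of $\mathbb EX$ with probability at least $1-2e^{-t}$. In particular, for a target $h$ and a fixed classifier $g$ with $\delta_g=\mu(g\ne h)$,
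$$\Big|\frac1m\sum_iy_i(h-g)(x_i)-2\gamma\delta_g\Big|\le\gamma\delta_g+\frac{Ct}m\tag{7}$$
with that probability. If (7) holds throughout a list of classifiers, a maximizer $\hat g$ of $\sum_iy_ig(x_i)$ over the list has $\delta_{\hat g}\le3\min_g\delta_g+Ct/m$.

**Variation of a density.** For a probability density $p$ on $\mathbb R^d$ of bounded variation, $\nabla p$ denotes its distributional gradient, a vector measure (Ambrosio et al., 2000). Put
$$Z(p)=\frac1d\,|\nabla p|(\mathbb R^d).$$
Then $Z(\tau)=1$. Let $\omega_d$ be the volume of $\mathbb B$. The sharp Sobolev inequality (Federer & Fleming, 1960) states that $\omega_d^{1/d}\|p\|_{d/(d-1)}\le Z(p)$, with the sup norm when $d=1$. By Hölder's inequality, for every $F\ge0$,
$$\int p\,F^{1/d}\le Z(p)\Big(\frac1{\omega_d}\int F\Big)^{1/d}.\tag{8}$$
Taking $F=\mathbf 1_{\mathbb B}$ shows that $Z(p)\ge1$ whenever $p$ is supported in $\mathbb B$.

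## C Theoretical Results

### C.1 Proof of Lemma 1

**One local mean.** Fix $a$ and $\sigma$, and abbreviate $u=u(a)$, $u^*=u(\theta)$ and $\Psi=\Psi_{a,\sigma}$. A change of variable along $u$ gives, for standard Gaussian $x$,
$$\mathbb E\big[e^{-(\sigma^{-2}-1)(u\cdot x)^2/2}F(\Psi x)\big]=\sigma\,\mathbb EF(x).$$
Consequently
$$\mathbb E[y\,\varphi_{a,\sigma}(x)]=\gamma\sigma\sqrt{2/\pi}\;v,\qquad v=\frac{\Psi^{-1}u^*}{\|\Psi^{-1}u^*\|}.$$
The weight in (4) is at most one, so also $\mathbb E|\zeta\cdot\varphi_{a,\sigma}(x)|^p\le\sigma\,\mathbb E|x_0|^p$ for every unit vector $\zeta$.

Let $\hat v$ be the empirical mean of $y\varphi_{a,\sigma}(x)$ divided by $\gamma\sigma\sqrt{2/\pi}$. Apply Bernstein's inequality with $t=Cd\Lambda$. Take a union bound over a $\frac12$-net of directions, the $r$ bandwidths, and the anchor net $\mathcal C$ of Algorithm 1. With probability at least $1-m^{-2}$, (7) holds for all $h_a$ with $a\in\mathcal C$, and
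$$\|\hat v-v\|\le C\sqrt{\Lambda/(M\sigma)}\le1/6\tag{9}$$
for all these anchors and bandwidths. The last inequality holds when $C_1$ is large. This event is uniform in the anchor, so the sample may be reused.

Suppose $\|a-\theta\|\le\sigma$. Then $u^*\cdot u\ge1/2$, and the component of $u^*$ orthogonal to $u$ has norm at most $\sigma$. Hence $v\cdot u\ge1/3$. Writing $v^\perp$ for the component of $v$ orthogonal to $u$, both $u^*$ and $\Psi v$ are positive multiples of
$$u+\sigma\,v^\perp/(v\cdot u).$$
Replacing $v$ by $\hat v$ moves this vector by at most $C\sigma\|\hat v-v\|$. Normalization is 1-Lipschitz on vectors of norm at least one. So the direction of $\Psi\hat v$ is within $C\sqrt{\Lambda\sigma/M}$ of $u^*$.

**Iteration.** Suppose $\|\hat\theta_{j-1}-\theta\|\le e_{j-1}$. A ball of radius $e_{j-1}$ can be covered by $A$ balls of radius $3e_{j-1}A^{-1/d}$. Projecting their centers onto $\mathbb B$ and rounding to $\mathcal C$ gives the required anchors. By (6) and (7), the selected anchor is within $\sigma_j$ of $\theta$ when $C_1$ is large. When $\sigma_j=1$, the anchor $0$ has this property directly. The preceding paragraph now gives $\|\hat\theta_j-\theta\|\le e_j$ when $C_2$ is large.

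The schedule satisfies $e_j\le C(\sqrt{\Lambda e_{j-1}/N}+\Lambda/M)$. Since $\varepsilon_j=\sqrt{\varepsilon_{j-1}/N}\ge1/M$, induction gives $e_j\le C\Lambda\varepsilon_j$, with a constant independent of $j$.

**Precision.** Each feature coordinate is clipped to $[-m^3,m^3]$ and rounded to a multiple of $m^{-3}$. Since $\|\varphi_{a,\sigma}(x)\|\le m\|x\|$, clipping occurs with probability $O(m^{-2})$. The rounding error is absorbed in (9). Each of the $A(d+2)$ sums fits in a cyclic group with $O(\Lambda)$ bits, which meets the budget (3). Failure events add $O(m^{-2})$ to the mean squared error. □

### C.2 Proof of Lemma 2

We first smooth the model. Put $J=\lceil2\log_2m\rceil$. Let $\psi$ be smooth and nondecreasing, equal to the sign function outside $[-2^{-J},2^{-J}]$, with $\kappa=\psi'\le C2^J$. Replace $h_\theta$ by
$$f_\theta(x)=\psi(x_0+\theta\cdot\bar x),\qquad\text{so that}\qquad\nabla_\theta f_\theta(x)=\kappa(x_0+\theta\cdot\bar x)\,\bar x.$$
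For each $\theta$, the law of the sample changes by at most $m2^{-J}\le1/m$ in total variation.

Put $q=(1-\gamma)/r$ and $\gamma_j=\gamma(1-q)^{j-r}$. Then $\gamma_r=\gamma$ and $\gamma_0\le1$. Let $p_T$ denote the posterior density of $\theta$ given $T$. Define $Z_j$ as the supremum of $\mathbb EZ(p_T)$ over all $(j,B)$-pooled statistics in the model $\mathbb E[y\mid x]=\gamma_jf_\theta(x)$. Thus $Z_0=1$.

Fix a $(j,B)$-pooled statistic $T$, with $1\le j\le r$. Generate its sample as follows. Put each index in a set $I$ independently with probability $q$. Give the examples in $I$ uniformly random labels, and give the others $\mathbb E[y\mid x]=\gamma_{j-1}f_\theta(x)$. This produces the correct law, and $(I,S_I)$ is independent of $\theta$.

Write $t_l=a_l\oplus b_l$, where $a_l$ pools the indices in $I$ and $b_l$ pools the rest. Define
$$\Pi=(I,a_1,b_1,\dots,a_{j-1},b_{j-1},a_j).$$
The last value $b_j$ is omitted. For a fixed parameter $w$, put
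$$G_w=\sum_{i\in I}y_i\nabla_wf_w(x_i),\qquad U_\pi(w)=\mathbb E[G_w\mid\Pi=\pi].$$

**Lemma 3. (Masking.)**

*(a) Given $\Pi=\pi$, the subsample $S_I$ is independent of $(\theta,S_{I^c})$. Its law is the pure-noise law conditioned on an event $E_\pi$ of probability at least $\mathbb P(\Pi=\pi\mid I)$.*

*(b) $\mathbb EZ(p_\Pi)\le Z_{j-1}$.*

*(c) $\mathbb EZ(p_T)\le1+\frac1{qd}\,\mathbb E\|U_\Pi(\theta)\|$.*

*Proof.* (a) The value $\pi$ determines $I$ and $t_1,\dots,t_{j-1}$, and hence all embeddings in use. For fixed $I$, the event $\Pi=\pi$ says that the embeddings of $S_I$ pool to the prescribed $a_l$, and those of $S_{I^c}$ pool to the prescribed $b_l$. It is therefore the intersection of a condition on $S_I$ and a condition on $S_{I^c}$.

(b) Fix $I$ and $S_I$. Each $a_l$ is then a function of $b_1,\dots,b_{l-1}$. So $(b_1,\dots,b_{j-1})$ is a $(j-1,B)$-pooled statistic at correlation $\gamma_{j-1}$, in which the indices of $I$ are embedded as the identity. By (a), its posterior equals $p_\Pi$. Average over $(I,S_I)$.

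(c) Let $g_t(w)=\mathbb P_w(T=t)$. The sample has density $\prod_i(1+\gamma_jy_if_w(x_i))$ with respect to the pure-noise law. Differentiating one factor at a time gives
$$\nabla g_t(w)=\gamma_j\sum_i\mathbb E_w\big[\mathbf 1_{T=t}\,y_i\nabla_w f_w(x_i)\,\big|\,i\in I\big]=\frac{\gamma_j}q\,\mathbb E_w[\mathbf 1_{T=t}\,G_w].$$
The statistic $T$ is a function of $(\Pi,S_{I^c})$, so by (a) we may replace $G_w$ by $U_\Pi(w)$. Thus $\sum_t\|\nabla g_t(w)\|\le q^{-1}\mathbb E_w\|U_\Pi(w)\|$. The product rule and $\sum_tg_t=1$ now yield
$$d\,\mathbb EZ(p_T)=\sum_t|\nabla(\tau g_t)|(\mathbb R^d)\le d+\int\tau\sum_t\|\nabla g_t\|.\qquad\square$$

Put $L=2rB+10\Lambda$ and $K=18\sqrt\Lambda\,L^{1/d}$. For large $m$,
$$L\le CAd\Lambda^2\le m^2,\qquad K\le C\Lambda^{5/2}A^{1/d}.\tag{10}$$

**Lemma 4.** $\ \mathbb E\|U_\Pi(\theta)\|\le C\Lambda\big(\sqrt{mdKZ_{j-1}}+L\Lambda Z_{j-1}\big)$.

*Proof.* **First step: splitting by scale.** Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$, and let $\chi_k(t)=2^k\chi(2^kt)$. Write $\kappa=\sum_{k=0}^J\kappa_k$, where
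$$\kappa_0=\kappa*\chi_0,\qquad\kappa_k=\kappa*(\chi_k-\chi_{k-1})\ \ (0<k<J),\qquad\kappa_J=\kappa-\kappa*\chi_{J-1}.$$
Since $\|\kappa\|_1=2$, we have $\|\kappa_k\|_1\le C$ and $\|\kappa_k\|_\infty\le C2^k$, and hence $\|\kappa_k\|_2^2\le C2^k$. For $k\ge1$, the transform $\hat\kappa_k$ vanishes on $[-2^{k-1},2^{k-1}]$.

Decompose $G=\sum_kG^k$ and $U=\sum_kU^k$ accordingly. The labels in $I$ are independent signs and $x_0$ has bounded density. By Lemma 3(a) and Jensen's inequality,
$$\mathbb E\|U^k_\Pi(\theta)\|^2\le\mathbb E\|G^k_\theta\|^2\le Cmd\,2^k.\tag{11}$$
This handles $k=0$. Fix $k\ge1$.

**Second step: concentrated posteriors.** Put $Z_\pi=Z(p_\pi)$ and $R_\pi(w)=(\omega_dp_\pi(w))^{1/d}$. By (8), $\int p_\pi R_\pi\le Z_\pi$. Call $w$ *flat* for $\pi$ if $R_\pi(w)\le2^k/K$. By Markov's inequality and Lemma 3(b), $\theta$ fails to be flat for $\Pi$ with probability at most $KZ_{j-1}2^{-k}$.

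Call $\pi$ *rare* if $\mathbb P(\Pi=\pi\mid I)<e^{-L}$. For each $I$ there are at most $e^{2rB}$ values of $\Pi$, so $\Pi$ is rare with probability at most $m^{-10}$. By (11) and Cauchy–Schwarz, these two exceptional events contribute at most $C\sqrt{mdKZ_{j-1}}$ to $\mathbb E\|U^k_\Pi(\theta)\|$.

Now fix a value $\pi$ that is not rare, and write $p=p_\pi$ and $R=R_\pi$. Let $s(w)$ be the direction of $U_\pi^k(w)$ when $w$ is flat and $U_\pi^k(w)\ne0$, and let $s(w)=0$ otherwise. The remaining contribution is
$$\int_{\rm flat}p\,\|U^k_\pi\|=\mathbb E\Big[\sum_{i\in I}y_iF(x_i)\,\Big|\,E_\pi\Big],\qquad F(x)=\int\kappa_k(x_0+w\cdot\bar x)\,(s(w)\cdot\bar x)\,p(w)\,dw.\tag{12}$$
We bound the variance and the tail of the fixed function $F$ under the Gaussian law.

**Third step: variance.** Bound the density of $x_0$ by one and apply Plancherel's identity in $x_0$:
$$\mathbb EF^2\le\|\kappa_k\|_2^2\sup_{|t|\ge2^{k-1}}\mathbb E\Big[\|\bar x\|^2\Big\|\int e^{\mathrm it\,w\cdot\bar x}s(w)p(w)\,dw\Big\|^2\Big].$$
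For $\zeta\in\mathbb R^d$ we have $\mathbb E[\|\bar x\|^2e^{\mathrm i\zeta\cdot\bar x}]=(d-\|\zeta\|^2)e^{-\|\zeta\|^2/2}$, which has absolute value at most $3d\,e^{-\|\zeta\|^2/4}$. Expanding the square gives
$$\mathbb EF^2\le Cd\,2^k\iint_{w,w'\ \rm flat}e^{-4^k\|w-w'\|^2/16}\,p(w)p(w')\,dw\,dw'.$$
Put $\varrho=18\sqrt\Lambda\,2^{-k}$. Pairs at distance greater than $\varrho$ contribute at most $m^{-20}$ to the integral. Since $2p(w)p(w')\le p(w)^2+p(w')^2$, the other pairs contribute at most
$$\omega_d\varrho^d\int_{\rm flat}p^2=\int_{\rm flat}p\,(R\varrho)^d\le\varrho\,L^{-(d-1)/d}\int pR\le\frac{K2^{-k}Z_\pi}L.$$
Here we used $R\varrho\le L^{-1/d}$ at flat points. Because $2^k\le2m^2$ and $L\le m^2$, we conclude that
$$\mathbb EF^2\le v:=CdKZ_\pi/L.\tag{13}$$

**Fourth step: tail.** Write $\nabla p=dZ_\pi\,\nu\,\varsigma$, where $\varsigma$ is a probability measure and $\nu$ is a unit vector field. Define
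$$W(\bar x)=\max\Big\{\log\!\int e^{(\nu\cdot\bar x)^2/4}d\varsigma,\ \ \log\!\int e^{(s\cdot\bar x)^2/4}p,\ \ \frac d4\,\mathbf 1_{\|\bar x\|^2<d/4}\Big\}.$$
A standard Gaussian $g$ has $\mathbb Ee^{g^2/4}=\sqrt2$, and Chernoff's bound gives $\mathbb P(\|\bar x\|^2<d/4)\le e^{-d/4}$. Hence $\mathbb Ee^W\le5$. We claim that
$$|F(x)|\le\beta\,(\Lambda+W(\bar x)),\qquad\beta=CZ_\pi.\tag{14}$$

Fix $\bar x\ne0$ and consider the density of $w\cdot\bar x$ under $p$. It has compact support, and its derivative is the image of the measure $\bar x\cdot\nabla p/\|\bar x\|^2$ under $w\mapsto w\cdot\bar x$. It is therefore bounded by
$$D=\frac{dZ_\pi}{\|\bar x\|^2}\int|\nu\cdot\bar x|\,d\varsigma.$$
In particular, $\int|\kappa_k(x_0+w\cdot\bar x)|\,p(w)\,dw\le CD$.

If $\|\bar x\|^2<d/4$, then $|F|\le CD\|\bar x\|\le CdZ_\pi\le CZ_\pi W$.

Otherwise, Jensen's inequality gives $D\le8Z_\pi\sqrt W$. Split the integral defining $F$ at $|s\cdot\bar x|=\alpha$, where $\alpha^2=8(W+2\Lambda)$. The part below $\alpha$ is at most $C\alpha D\le CZ_\pi(W+\Lambda)$. For the part above, use $t\,\mathbf 1_{t>\alpha}\le Ce^{t^2/4-\alpha^2/8}$. This bounds it by $C2^ke^{W-\alpha^2/8}=C2^km^{-2}\le C$. Claim (14) follows.

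**Fifth step: conditioning.** Let $0<\lambda\le1/(5\beta\Lambda)$. By (14), $\lambda|F|\le1$ when $W\le4\Lambda$, and $\lambda|F|\le W/2$ otherwise. For a pure-noise example,
$$\mathbb Ee^{\lambda yF(x)}=\mathbb E\cosh(\lambda F)\le1+\lambda^2v+\mathbb E[e^{W/2}\mathbf 1_{W>4\Lambda}]\le1+\lambda^2v+5m^{-2}.$$
Since $\mathbb P(E_\pi)\ge e^{-L}$, Jensen's inequality gives
$$\lambda\,\mathbb E\Big[\sum_{i\in I}y_iF(x_i)\,\Big|\,E_\pi\Big]\le L+m\lambda^2v+5.$$
Choose $\lambda=\min\{1/(5\beta\Lambda),\sqrt{L/(mv)}\}$. Then (12) is at most $C(\sqrt{mdKZ_\pi}+L\Lambda Z_\pi)$. Average over $\pi$ using Lemma 3(b) and concavity, add the exceptional events, and sum over the $J+1\le C\Lambda$ scales. □

**Proof of Lemma 2.** Put $\ell=\Lambda^6$. Lemmas 3(c) and 4, together with (10) and $1/q\le C\Lambda$, give for large $m$
$$Z_j\le\ell\,\max\big\{\sqrt{NZ_{j-1}},\ AZ_{j-1}\big\}.\tag{15}$$
If $Z_{j-1}\le\ell^2/\varepsilon_{j-1}$, then (15) yields
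$$Z_j\le\frac{\ell^2}{\varepsilon_j}\max\big\{1,\ \ell AN^{-2^{-j}}\big\}.$$
By (2), $N^{2^{-j}}\ge\ell A$ for $j<r$, and $N^{2^{-r}}\ge A$. Induction gives $Z_{r-1}\le\ell^2/\varepsilon_{r-1}$, and then $Z_r\le\ell^3/\varepsilon_r$.

Finally apply (8) to $p_T$ and $F(w)=P_T(\mathbb B(w,\rho))$, whose integral is $\omega_d\rho^d$. In the smoothed model this gives
$$\mathbb E\big[P_T(\mathbb B(\theta,\rho))^{1/d}\big]\le\rho Z_r.$$
The integrand lies in $[0,1]$, so undoing the smoothing adds at most $1/m$. □

### C.3 Proof of Theorem 1 and Proposition 1

**Lower bounds.** Suppose that, for some $Z\ge1$,
$$\mathbb E[P_T(\mathbb B(\theta,\rho))^{1/d}]\le\rho Z+1/m\quad\text{for all }\rho>0.$$
This holds with $Z=\Lambda^{18}/\varepsilon_r$ by Lemma 2. For a global prior it holds with $Z=1$ by (8).

Let $c$ be the constant in (6), and put $\rho=1/(cM)$. Splitting (1) into shells gives
$$e^{-\Gamma(P_T,\theta)}\le e^{-cm}+\sum_{k\ge1}e^{-(k-1)d}\,P_T(\mathbb B(\theta,k\rho)).$$
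The map $t\mapsto t^{1/d}$ is subadditive, so
$$\mathbb Ee^{-\Gamma/d}\le e^{-cM}+\sum_{k\ge1}e^{-(k-1)}(k\rho Z+1/m)\le CZ/M.$$
By Jensen's inequality, $\mathbb E\Gamma\ge d\log(M/Z)-Cd$. This proves both lower bounds on $\Gamma$, because
$$d\log(M\varepsilon_r)=2^{-r}d\log M-(1-2^{-r})\log A.$$

For a pooled learner, convert its output into $\hat\theta$ as in Appendix B. Apply Lemma 2 to the point mass at $\hat\theta$ with $\rho=1/(2Z)$. Then $\|\hat\theta-\theta\|>\rho$ with probability at least $1/2-1/m$, so the expected excess error is at least $c/Z$.

**Upper bounds.** Suppose $\mathbb E\|\hat\theta-\theta\|^2\le s^2$ with $s\ge1/M$. Take
$$P=\mathcal N\big(\hat\theta,\tfrac{s^2}dI\big),\qquad Q=\mathcal N\big(\theta,\tfrac1{dM^2}I\big).$$
By (6), $m\,\mathbb E_Q\,\mathrm{ex}_\theta\le d$. Also
$$KL(Q\|P)=d\log(sM)+\frac d2\Big(\frac1{s^2M^2}+\frac{\|\hat\theta-\theta\|^2}{s^2}-1\Big).$$
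Thus $\mathbb E\Gamma\le d\log(sM)+2d$. For Proposition 1, take $\hat\theta=0$ and $s=1$. For Theorem 1, take $s=C\Lambda\varepsilon_r$ from Lemma 1. That lemma and (6) also give the upper bound on excess error. □

### C.4 Proof of Theorem 2

**Part (i).** Pool $\sum_iy_ig(x_i)$ for every $g\in\mathcal H$ and output a maximizer. This takes $O(\Lambda)$ bits. By (7) and a union bound, the error exceeds $Ct/m$ with probability at most $2|\mathcal H|e^{-t}$. Integrate over $t$.

For part (ii) we use a result from graph theory.

**Theorem 3. (Atminas (2022), Theorem 2.1 of the arXiv version.)** *For every $s$ there is $n_0$ with the following property. Suppose a finite bipartite graph contains, as an induced bipartite subgraph, neither a matching of size $s$ nor its bipartite complement. Then each side can be split into at most $n_0$ parts so that no pair of opposite parts contains an induced matching of size two.*

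**Lemma 5.** *If $\mathcal H$ has finite star number, there is $n_0$ such that the following holds for every finite $\mathcal F\subset\mathcal H$. There are partitions $\mathcal F=\bigcup_{a\le n_0}\mathcal F_a$ and $\mathcal X=\bigcup_{k\le n_0}\mathcal X_k$ such that, for each $(a,k)$, the sets $\{f=1\}\cap\mathcal X_k$ with $f\in\mathcal F_a$ form a chain under inclusion.*

*Proof.* Join each $f\in\mathcal F$ to those cells of the partition generated by $\mathcal F$ on which $f=1$. An induced matching of size $s$, or its complement, gives a star of size $s-1$: take one of its classifiers as $h_0$ and delete the corresponding cell. Theorem 3 therefore applies for large enough $s$. A bipartite graph has no induced matching of size two exactly when the neighborhoods on one side are nested. □

**Part (ii), upper bound.** For $f,g$ in the same part $\mathcal F_a$,
$$\mu(f\ne g)=\sum_k\big|\mu(\{f=1\}\cap\mathcal X_k)-\mu(\{g=1\}\cap\mathcal X_k)\big|.$$
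So a subset of $\mathcal H$ with pairwise distances above $m^{-2}$ has at most $n_0(n_0m^2+1)^{n_0}$ elements. Let $\mathcal F$ be a maximal such subset. Replacing the target by a nearest member of $\mathcal F$ changes the sample law by at most $1/m$ in total variation. We may thus assume $h\in\mathcal F$, at a cost of $O(1/m)$ in error.

*The embedding.* Each chain in Lemma 5 cuts $\mathcal X_k$ into at most $|\mathcal F|+1$ consecutive layers. For each $l\le\lceil\log_2(|\mathcal F|+1)\rceil$, group the layers into blocks of $2^l$ and add the cell $\mathcal X\setminus\mathcal X_k$. Over all chains and levels, this gives $n_1\le C\Lambda$ partitions of $\mathcal X$. Every set $\{f=1\}$ with $f\in\mathcal F$ is a disjoint union of at most $n_1$ of their cells.

Let $f,g\in\mathcal F$. Since $\mathbb E[(f-g)(\mathbf 1_{f=1}-\mathbf 1_{g=1})]=2\mu(f\ne g)$, some cell $E$ has $|\mathbb E[(f-g)\mathbf 1_E]|\ge\mu(f\ne g)/n_1$. Assign independent random signs to the cells of its partition, and call the resulting function $\phi$. With probability at least $1/2$, $|\mathbb E[(f-g)\phi]|$ is at least as large.

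Draw $\lceil2\log_2|\mathcal F|\rceil+1$ such functions for each partition. By a union bound, there is a family $\Phi$ of $O(\Lambda^2)$ sign functions with
$$\max_{\phi\in\Phi}|\mathbb E[(f-g)\phi]|\ge\mu(f\ne g)/n_1\qquad\text{for all }f,g\in\mathcal F.\tag{16}$$

*One round.* Suppose the current estimate $f_0\in\mathcal F$ is within $\delta\ge\Lambda/m$ of $h$. Let
$$\mathcal V=\{f\in\mathcal F:\mu(f\ne f_0)\le\delta\},\qquad\Delta=\bigcup_{f\in\mathcal V}\{f\ne f_0\}.$$
On $\mathcal X_k$, if a member of $\mathcal V\cap\mathcal F_a$ differs from $f_0$ at a point, so does the smallest or the largest member of that subchain. Hence $\mu(\Delta)\le2n_0^2\delta$.

Pool $y\,\phi(x)\mathbf 1_\Delta(x)$ for all $\phi\in\Phi$, using $O(\Lambda^3)\le B$ bits. Choose $f\in\mathcal V$ whose vector $(\gamma\mathbb E[f\phi\mathbf 1_\Delta])_\phi$ is closest to the empirical means in sup norm. By Bernstein's inequality, with probability at least $1-m^{-2}$, all these means are within $C\sqrt{\delta\Lambda/m}$ of their expectations, simultaneously for every $f_0\in\mathcal F$. Since $f-h$ vanishes outside $\Delta$, (16) gives
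$$\mu(f\ne h)\le\sqrt{\alpha\delta},\qquad\alpha=C\Lambda^3/m.$$
Starting from $\delta=1$, the radius after $j$ rounds is $\alpha^{1-2^{-j}}$. Running $\min\{r,\lceil\Lambda\rceil\}$ rounds proves the upper bound.

**Part (ii), lower bound.** In Lemma 5, if every chain has at most $n$ distinct sets, then $|\mathcal F|\le n_0n^{n_0}$. An infinite class therefore contains arbitrarily long chains. With $n=m^2$, choose points $\xi_1,\dots,\xi_n$ and classifiers $g_0,\dots,g_n\in\mathcal H$ such that $g_k(\xi_l)=1$ exactly when $l\le k$. Let $\mu$ be uniform on these points.

Consider the linear environment with $d=1$. The ratio $v=-x_0/\bar x$ is Cauchy, with distribution function $\Xi$, and $h_\theta(x)\operatorname{sign}(\bar x)=\operatorname{sign}(\theta-v)$. Transform each example by
$$(x,y)\mapsto\big(\xi_{\lceil n\Xi(v)\rceil},\ y\operatorname{sign}(\bar x)\big).$$
Outside an event of probability $1/n$, the transformed noiseless label agrees with $g_{\lfloor n\Xi(\theta)\rfloor}$. The transformed sample is thus within total variation $1/m$ of a sample for this target under $\mu$. Because the transformation acts on single examples, it preserves Definition 1.

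Suppose a pooled learner for $(\mathcal H,\mu)$ has expected error at most $\delta$ for every target. Pull its output back through the transformation. By Markov's inequality and Appendix B, we get a pooled estimate with $\|\hat\theta-\theta\|\le C(\delta+m^{-2})$, with probability at least $3/4-1/m$.

Take $A=\lceil B\rceil$. If (2) holds, Lemma 2 gives
$$\delta\ge c\,\Lambda^{-18}A^{-1}m^{-(1-2^{-r})}.$$
If (2) fails, then $m^{2^{-r}}\le\Lambda^C$, and it suffices to show $\mathrm{err}\ge c/m$. Put mass $1/m$ on $\xi_1$ and the rest on $\xi_2$. With probability at least $1/4$ the sample misses $\xi_1$, and the targets $g_0$ and $g_1$ are then indistinguishable. This gives $\mathrm{err}\ge1/(8m)$.

**Part (iii).** Take a star $\xi_1,\dots,\xi_n$, $h_0,\dots,h_n$, and let $\mu$ be uniform on its points. Condition on the inputs. Let group $l$ consist of the $l$-th occurrence of every point, and let $k$ be the number of groups. Let $\Pi$ now record each group's pooled value in each round. It determines $T$ and has entropy at most $krB$. As in Lemma 3(a), the groups' labels are independent given $\Pi$.

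Write $\mathbb P_j$ for the law of $\Pi$ under target $h_j$, and put
$$\lambda_i=\frac{1-\gamma y_ih_0(x_i)}{1+\gamma y_ih_0(x_i)},\qquad\eta_i=\mathbb E_0[\lambda_i\mid\Pi]-1.$$
The occurrences of $\xi_j$ lie in different groups, so
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{i:\,x_i=\xi_j}(1+\eta_i).$$
We have $\mathbb E_0\eta_i=0$ and $1+\eta_i\ge(1-\gamma)/(1+\gamma)$. Hence $-\mathbb E_0\log(1+\eta_i)\le C\,\mathbb E_0\eta_i^2$. By Pinsker's inequality, this is at most $C$ times the mutual information $\mathrm I_0(y_i;\Pi)$. The labels are independent, so
$$\sum_{j=1}^nKL(\mathbb P_0\|\mathbb P_j)\le C\sum_i\mathrm I_0(y_i;\Pi)\le CkrB.$$

Now average over the inputs. The multiplicity of each sampled point is distributed as $1+\mathrm{Bin}(m-1,1/n)$, so
$$\mathbb Ek\le\log\mathbb Ee^k\le1+\Lambda+2m/n.$$
Take $n=\lceil C(\sqrt{mrB}+rB\Lambda)\rceil$ with $C$ large. The divergence, averaged over $j$ and the inputs, is then at most $1/8$. The average total variation is at most $1/4$.

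The events that $\hat h$ agrees with $h_j$ on all $n$ points are disjoint. For a uniformly random target $h_j$, such agreement therefore has probability at most $1/n+1/4\le1/2$. Otherwise the error is at least $1/n$. Hence $\mathrm{err}\ge1/(2n)$. □

## D Pseudo Code

**Algorithm 1** Anchor-based prior predictor

**Input:** a sample $S$, the number of rounds $r$, and the number of anchors $A$.
**Output:** a Gaussian prior.

Fix a $(1/m)$-net $\mathcal C$ of $\mathbb B$ with $0\in\mathcal C$ and $|\mathcal C|\le(3m)^d$. Let $C_1,C_2,C_3$ be sufficiently large constants. Set $\hat\theta_0=0$ and $e_0=1$.

**for** $j=1,\dots,r$ **do**

1. Set $\sigma_j=\min\{1,\ C_1(e_{j-1}A^{-1/d}+\Lambda/M)\}$ and $e_j=C_2\sqrt{\Lambda\sigma_j/M}$.
2. Choose at most $A$ anchors in $\mathcal C$ that cover $\mathbb B\cap\mathbb B(\hat\theta_{j-1},e_{j-1})$ within radius $3e_{j-1}A^{-1/d}+1/m$. If $\sigma_j=1$, use the single anchor $0$ instead.
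3. In one round, pool $\sum_iy_ih_a(x_i)$ and $\mathbf v_a=\sum_iy_i\varphi_{a,\sigma_j}(x_i)$ for every anchor $a$, with the rounding of Appendix C.1.
4. Select an anchor $a$ with the largest first sum.
5. Let $\hat\theta_j$ be a point $w\in\mathbb B$ for which $u(w)$ is closest to the direction of $\Psi_{a,\sigma_j}\mathbf v_a$ (arbitrary if this vector is zero).

**end for**

**return** $\mathcal N\big(\hat\theta_r,\ (C_3\Lambda\varepsilon_r)^2I_d/d\big)$.
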